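# Hyper-ribbons in Nonlinear Neural Networks: A Sharp Law for the Dimension of Training Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are observed to train along low-dimensional "hyper-ribbons" in the space of their predictions. Existing explanations of this geometry require the predictions to obey linear dynamics. We prove it for every architecture, data set and non-convex loss, for networks trained by Langevin dynamics. Let $S$ be the initial loss in units of the temperature, and let $T$ be the ratio of the last to the first observation time. The $k$-th width of the seed-averaged trajectory is at most a constant times $\min\{1,\,S/k,\,S\ln T/k^2\}$, whatever the number of weights or samples. This law is optimal in $S$, $T$ and $k$ simultaneously. It follows from a new, second-order thermodynamic uncertainty relation. For bounded losses, the widths eventually decay geometrically at a rate of order $1/\ln T$, as they do for linear models. Finally, if the inputs are sloppy, individual runs of arbitrarily many deep fully-connected architectures stay near one common subspace at all times. We determine the order of the logarithm of its dimension.

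## I. Introduction

The predictions of a deep network on a data set form a point in a space with millions of dimensions. The points visited during training can nevertheless be embedded faithfully in a few dozen dimensions [2]. Mao, Griniasty, Sun, Transtrum, Sethna and Chaudhari [1] explained this for linear regression and kernel machines. Their calculation rests on a linear recursion for the residuals, which is lost as soon as a network learns features. The question that motivated them, why *nonlinear* networks train on hyper-ribbons, has remained open.

In this paper, we answer it for gradient training with thermal noise. A trajectory can visit many orthogonal directions reproducibly only if the dynamics keeps time precisely, and precise timekeeping dissipates free energy. The supply of free energy is fixed by the initial loss. We first describe the ideas on which this argument builds.

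**Hyper-ribbons.** The possible predictions of many scientific models form a set whose successive widths decay geometrically [3]. This can be proved when the model is an analytic function of a few inputs [4]. Such arguments restrict what the model can express, so they do not apply to a universal approximator. We will use regularity in the training time instead.

**Training manifolds of linear models.** The principal component analysis (PCA) in [1] has two main parts. The part driven by the targets solves a Lyapunov equation, and its eigenvalues decay geometrically at a rate inversely proportional to the logarithm of a condition number [5]. The part driven by random initialization inherits the spectrum of the inputs. Inputs are called sloppy when this spectrum decays geometrically. Experiments show that sloppiness propagates through deep networks, but this has been proved only in special cases [6]. Agreement between independently trained nonlinear models has been proved near optimality [7], which does not constrain the path taken.

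**Langevin training.** Gradient flow with Gaussian noise and weight decay is a standard model of stochastic training. Harel et al. [8] used the second law of thermodynamics to bound its generalization gap at all times in terms of the initial loss and the temperature. We work in their setting. Equilibration may take exponentially long, and we assume nothing about it.

**Speed limits.** Thermodynamic uncertainty relations bound the rate of change of an average by the entropy produced [9–11]. In harmonic analysis, related estimates are known as bilinear embeddings [12], and the sector of complex times in which a reversible diffusion contracts $L^p$ is known exactly [13, 14]. We use all three ideas. Bounds on the speed alone give widths of order $1/k$. The sharp law requires a bound on the acceleration, which to our knowledge is new.

### A. Contributions of this manuscript

Our results are expressed in terms of three quantities.

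- The **dissipation budget** $S$ is the initial loss divided by the temperature.
- The **duration** $T$ is the ratio of the last to the first observation time. It plays the role of the number of weight updates in [1].
- The **slope** $c$ is the rate at which the eigenvalues of the input correlation matrix decay.

Our main result (Theorems 1 and 2) concerns the trajectory averaged over random seeds. In the worst case over all models, the number of dimensions needed to contain it to a small accuracy $\varepsilon$ is

$$
k(\varepsilon)\asymp\min\left\{\sqrt{\frac{S\ln T}{\varepsilon}},\ \frac S\varepsilon\right\},\tag{1}
$$

where $\asymp$ hides absolute constants. No Lipschitz constant, spectral gap, width, depth or property of the data enters. Theorem 3 shows that the widths decay geometrically for bounded losses, which extends the central lemma of [1] to arbitrary nonlinear networks.

In Sec. III we treat state-dependent noise, continuous families of optimizers, and individual runs of many architectures. The slope $c$ enters only in the last of these (Theorem 4).

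## II. Training manifold for nonlinear networks

### A. Predictions, loss, and training

Let a model with weights $w\in\mathbb R^N$ produce the output $F_w(x)\in\mathbb R^o$ on an input $x$. Its predictions on $n$ training or test samples form the vector

$$
f(w)=n^{-1/2}\big(F_w(x_1),\dots,F_w(x_n)\big).
$$

We make the following assumptions.

(i) **Model:** The map $f$ is measurable and $|f|\le1$. For a classifier, one may take $F_w(x)$ to be the vector of square roots of the class probabilities. Euclidean distance is then the root-mean-square Hellinger distance per sample.

(ii) **Loss:** The loss $C(w)$ is non-negative and locally Lipschitz. This allows ReLU, convolutional, residual and attention layers.

(iii) **Training method:** For an inverse temperature $\beta>0$ and a constant matrix of learning rates $A\succeq0$,

$$
dw_t=-A\big(\beta\nabla C(w_t)+w_t\big)\,dt+\sqrt{2A}\,dB_t.\tag{2}
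$$

The choice $A=I/\beta$ is gradient flow with temperature and weight decay both equal to $1/\beta$.

(iv) **Weight initialization:** The initial weights have the law $\rho_0=N(0,I)$. Layer-dependent scales are absorbed into the model and into $A$. The budget $S\ge1$ satisfies

$$
\beta\,\mathbb E\,C(w_0)\le S.\tag{3}
$$

The dynamics (2) is reversible with respect to $\pi=Z^{-1}e^{-\beta C}\rho_0$, where $Z\le1$. We write $\langle\cdot\rangle$ for the integral against $\pi$, and $D=A^{1/2}\nabla$. The generator $\mathcal L$ satisfies $\langle g\,\mathcal Lg'\rangle=-\langle Dg\cdot Dg'\rangle$. Set

$$
h=\frac{d\rho_0}{d\pi}=Ze^{\beta C},\qquad h_t=e^{t\mathcal L}h,\qquad f_t=e^{t\mathcal L}f .
$$

The law of $w_t$ is $\rho_t=h_t\pi$. The entropy produced between times $a$ and $b$ is

$$
\Delta(a,b)=\int_a^b\Big\langle\frac{|Dh_r|^2}{h_r}\Big\rangle dr=\langle h_a\ln h_a\rangle-\langle h_b\ln h_b\rangle .
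$$

Since $\langle h\ln h\rangle=\beta\,\mathbb E\,C(w_0)+\ln Z$, we have

$$
\Delta(0,\infty)\le\mathrm{KL}(\rho_0\|\pi)\le S.\tag{4}
$$

Theorem 1 uses assumption (iv) only through (4). It therefore holds for any initialization and regularizer with $\mathrm{KL}(\rho_0\|\pi)\le S$.

### B. Principal components and widths

Fix $t_0>0$ and $T\ge e$, and write $\ell=\ln T$. Record independent runs at checkpoints $t$ drawn from any distribution on $[t_0,Tt_0]$. The seed-averaged trajectory is

$$
m(t)=\mathbb E f(w_t)=\langle f_{t-r}\,h_r\rangle\qquad\text{for any }0\le r\le t.\tag{5}
$$

In the limit of many runs, the PCA matrix of the recorded predictions is

$$
P=\underbrace{\mathrm{Cov}_t\,m(t)}_{P^{\rm mean}}+\underbrace{\mathbb E_t\,\mathrm{Cov}\,f(w_t)}_{P^{\rm seed}} .
$$

For a linear model, these two terms correspond to $P_1^y-P_2$ and $P_1^{\sigma_w}$ in [1].

The $k$-th width of the trajectory, for $k\ge1$, is

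$$
d_k=\inf_{V}\ \sup_{t_0\le t\le Tt_0}\mathrm{dist}\big(m(t),V\big),
$$

where $V$ ranges over affine subspaces of dimension at most $k$. PCA minimizes the mean squared distance to such a subspace. Hence, for every choice of checkpoints,

$$
\sum_{i>k}\lambda_i(P^{\rm mean})\le d_k^2,\qquad \sum_{i>k}\lambda_i(P)\le d_k^2+\mathrm{tr}\,P^{\rm seed}.
$$

The experiments in [2] found that seeds have little influence on the trajectory. We study $d_k$ first and return to the full matrix $P$ in Sec. III.

### C. The geometry of the training trajectory

All proofs are in the Appendix. The first two lemmas are stated for the smoothed versions of $f$ and $h$ described there. The theorems need no smoothing.

**Speed and acceleration.** For $0\le a<b\le t$, let

$$
V(a,b;t)=\int_a^b\big\langle|Df_{t-r}|^2h_r\big\rangle\,dr ,
$$

where matrices carry the Frobenius norm. The quantity $2V$ is the part of the variance of $f(w_t)$ caused by the noise injected during $[a,b]$.

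**Lemma 1.** *With $\Delta=\Delta(a,b)$ and $V=V(a,b;t)$, we have $V\le1/2$ and*

$$
(b-a)^2\big\langle\dot h_b^2/h_b\big\rangle\le\Delta/2,\tag{6}
$$

$$
(b-a)^2\,|m''(t)|\le2\sqrt{V\Delta}+5\Delta.\tag{7}
$$

Inequality (6) is the known bound on the temporal Fisher information [11]. Inequality (7) is the second-order relation. One might expect the acceleration to involve the Hessian of the loss, or higher moments of the entropy production. It involves neither.

**Length and total curvature.** The budget (4) is shared among all time scales. The next lemma shows that the variances $V$ can also be summed over time scales.

**Lemma 2.** *We have*

$$
\int_0^\infty|m'(t)|\,dt\le4S+\sqrt{2S},\qquad\int_0^\infty t\,|m''(t)|\,dt\le75\,S.\tag{8}
$$

The first bound is an entropy version of the bilinear embedding of [12] and uses the same heat-flow method. Together, the two bounds say that both the speed and the acceleration with respect to $\ln t$ have integrals of order $S$.

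**Combining the two bounds.** Approximating the trajectory by a polygon gives our main upper bound.

**Theorem 1.** *Under assumptions (i)–(iv), for every $k\ge1$,*

$$
d_k\le\min\left\{1,\ \frac{3S}{k},\ \frac{150\,S\ln T}{k^2}\right\}.\tag{9}
$$

*The bound $3S/k$ holds for the entire trajectory $0\le t<\infty$. If, in addition, $\mathrm{Cov}\,f(w_t)\preceq\sigma^2I$ on $[t_0,Tt_0]$, then*

$$
d_k\le\frac{\sigma\sqrt{S\ln T}}{k}.\tag{10}
$$

The next theorem shows that every branch of (9) is attained.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $S\ge1$, $T\ge e$, $t_0>0$ and $k\ge1$, some model satisfying (i)–(iv) and some choice of checkpoints have*

$$
d_k\ge\Big(\sum_{i>k}\lambda_i(P^{\rm mean})\Big)^{1/2}\ge c_0\min\left\{1,\ \frac Sk,\ \frac{S\ln T}{k^2}\right\}.
$$

The extremal model is close in spirit to that of [1]. Its weights relax linearly with geometrically spaced rates, and only its readout is nonlinear. When $S\ge\ell$, each of the $\ell$ time scales receives a budget of $S/\ell$ and moves one weight by about $\sqrt{S/\ell}$ standard deviations. This produces about $\sqrt{S\ell}$ distinguishable stages of training, which the readout sends to orthogonal predictions.

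**Geometric decay.** The algebraic tail in Theorem 2 comes from rare initializations with a very large loss. To exclude them, we strengthen (3) to

$$
\ln\mathbb E\,e^{\beta C(w_0)}\le S.\tag{11}
$$

This holds with $S=\max\{1,\beta\sup C\}$ for a bounded loss, such as a clipped cross-entropy or the squared error of the class probabilities.

**Lemma 3.** *Under (11), $m$ extends holomorphically to complex times with $\mathrm{Re}\,z>0$, and*

$$
|m(z)|\le\exp\!\big(S\sin^2(\tfrac12\arg z)\big).
$$

The trajectory is thus analytic in $\ln t$ on a strip, even when the network is not differentiable. Polynomial approximation, used in [3, 4] in the input variable, can now be used in the time variable.

**Theorem 3.** *Under (i)–(iv) and (11), for every $u\ge1$ the trajectory on $[t_0,Tt_0]$ lies within distance $e^{-u}$ of a subspace of dimension at most*

$$
10\,\ln T\,\max\{u,\sqrt{Su}\}.\tag{12}
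$$

*Consequently,*

$$
d_k\le\exp\left(1-\min\left\{\frac{k}{10\ln T},\ \frac{k^2}{100\,S\ln^2T}\right\}\right).
$$

Beyond the index $10\,S\ln T$, this bound is geometric and its rate depends only on $T$. It has the form of the bound for linear models in [1], with the range $T$ of observed times in place of the condition number. Nonlinearity can only delay the onset of this decay.

**Phase diagram.** The table gives the worst-case number of dimensions needed at an accuracy $\varepsilon$ below an absolute constant.

| Regime | Budget | Dimension |
|---|---|---|
| $\ln T\le S/\varepsilon$ | (3) | $\asymp\sqrt{S\ln T/\varepsilon}$ |
| $\ln T\ge S/\varepsilon$ | (3) | $\asymp S/\varepsilon$ |
| $\varepsilon\ge e^{-S}$ | (11) | also $\lesssim\ln T\,\sqrt{S\ln(1/\varepsilon)}$ |
| $\varepsilon\le e^{-S}$ | (11) | also $\lesssim\ln T\,\ln(1/\varepsilon)$ |

The dimension grows like $\sqrt{\ln T}$ up to the boundary $\ln T\asymp S/\varepsilon$, where it saturates. As an example, take $\beta=n$ and the average cross-entropy, so that $\pi$ is the Bayesian posterior. If the initial loss is of order one, the trajectory needs $O(\sqrt{n\ln T})$ dimensions at fixed accuracy, out of the $no$ available.

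Equation (10) identifies a more favorable regime. If the spread across seeds is of thermal size in every direction, $\sigma^2=O(1/S)$, the temperature cancels and the dimension is $O(\sqrt{\ln T}/\varepsilon)$.

## III. Variants of the training ensemble

We now extend the analysis to (i) state-dependent noise, (ii) continuous families of optimizers, and (iii) individual runs of many architectures.

**Stochastic gradient descent.** Mini-batch noise is commonly modeled by a diffusion

$$
dw_t=b(w_t)\,dt+\sqrt{2A(w_t)}\,dB_t,
$$

which need not be reversible. To avoid questions of integrability, let the weights lie on a torus of any size, with smooth coefficients, $A\succ0$, and a smooth positive initial density. Let $J_t$ be the probability current, and let

$$
\Sigma=\int_0^{Tt_0}\!\!\int \frac{J_t\cdot A^{-1}J_t}{\rho_t}\,dw\,dt
$$

be the total entropy production. Lemma 1 does not need reversibility, and it gives the following.

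**Corollary 1.** *For any such diffusion and any $|f|\le1$, we have $d_k\le40\,(\Sigma+\ln T)\ln T/k^2$.*

Without reversibility, the initial loss no longer bounds $\Sigma$. The corollary says that a high-dimensional trajectory requires a correspondingly large dissipation.

**Layer-wise learning rates.** Fix $A_1,\dots,A_q\succeq0$, for example the projections onto $q$ groups of weights, and train with $A=\sum_ia_iA_i$. The mean prediction depends only on the products $ta_i$.

**Corollary 2.** *Under the assumptions of Theorem 3, the mean predictions for all $(ta_1,\dots,ta_q)\in[t_0,Tt_0]^q$ lie within $e^{-u}$ of one subspace, whose dimension is at most the $q$-th power of (12).*

For fixed $q$, a continuum of optimizers therefore shares a subspace whose dimension is polylogarithmic in the duration and in the accuracy.

**Many architectures and sloppy data.** The mean trajectories of $M$ configurations fit in $M(k(\varepsilon)+1)$ dimensions. A factor of order $M$ is unavoidable in general, because copies of the model in Theorem 2 can be placed in orthogonal subspaces. Sloppy inputs remove the dependence on $M$, and they also control $P^{\rm seed}$.

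Consider fully-connected networks of depth $H$,

$$
z^1=\gamma W_1x+b_1,\qquad z^{l+1}=\frac{\gamma}{\sqrt{n_l}}W_{l+1}\,\phi_l(z^l)+b_{l+1},\qquad F_w(x)=\Phi(z^H).
$$

Here $z^l\in\mathbb R^{n_l}$, $n_H=o$, and the biases may be omitted. The activations $\phi_l$ are 1-Lipschitz. The map $\Phi$ is 1-Lipschitz with values in the unit ball of $\mathbb R^o$, as is the square root of the softmax. Define

$$
\Lambda^2=e\,\gamma^{2H}(o+4S)\prod_{l<H}\Big(1+\frac{4S}{n_l}\Big),
$$

which decreases as the layers get wider.

**Theorem 4.** *Let $0<c\le1$. Call the inputs $c$-sloppy if the $i$-th eigenvalue of $n^{-1}\sum_jx_jx_j^\top$ is at most $e^{-c(i-1)}$ for all $i$.*

*(a) For $c$-sloppy inputs, $\Lambda_0\ge1$ and $0<\varepsilon\le1$, there is a subspace $V$ with*

$$
\ln\dim V\le\ln o+\frac6c\,\ln^2\frac{3\Lambda_0}{c\,\varepsilon}
$$

*such that $\mathbb E\,\mathrm{dist}(f(w_t),V)^2\le\varepsilon^2$. The same $V$ serves for all $t\ge0$ and for every such network, loss, temperature and matrix $A$ that satisfy (11) with $\Lambda\le\Lambda_0$.*

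*(b) Fix $c$ and $\beta$. For all sufficiently small $\varepsilon$ there are $c$-sloppy inputs with the following property. Take any bias-free ReLU network with one hidden layer, $\gamma=1$ and a scalar output clipped to $[-1,1]$, trained on any loss with values in $[0,1]$. At every time, each affine subspace $V$ with $\mathbb E\,\mathrm{dist}(f(w_t),V)^2\le\varepsilon^2$ has*

$$
\ln\dim V\ge\frac1{5c}\ln^2\frac1\varepsilon .
$$

Part (a) bounds the tail of the PCA spectrum of any mixture of these configurations, seeds and checkpoints. The bound is independent of $n$, $T$, $M$ and the input dimension. Part (b) uses the spherical-harmonic method that is standard for widths of two-layer networks [15]. It shows that the geometric decay of $P^{\rm seed}$ found for linear models does not carry over to ReLU networks. Their worst-case tail is $\exp(-\Theta(\sqrt{c\ln k}))$.

## IV. Discussion

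**Relation to sloppy models.** Hyper-ribbons have been attributed to the limited flexibility of a model [3, 4] or to the structure of the task [1]. Our results add a third cause, which is limited dissipation. It suffices to make the mean trajectory of any network a ribbon, on any data. Sloppy data has a separate role: it confines different seeds and architectures to a common subspace.

The analysis has limits. It does not cover noiseless descent, momentum, adaptive methods or a time-varying temperature. It uses Euclidean distances between predictions, whereas the embeddings in [2] use the Bhattacharyya distance. The model in Theorem 2 is built for the purpose, and we have not shown that Theorem 3 is sharp at fine accuracy. At practical temperatures our worst-case bounds exceed the dimensions seen in experiments. By Theorem 2, a smaller order of growth must come from further properties of real networks. Equation (10) singles out one such property that can be measured, the largest eigenvalue of the covariance across seeds.

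**Relation to generalization.** The authors of [1] suggest that low-dimensional training manifolds and good generalization are connected. For Langevin training, one quantity controls both. The bound of [8] on the generalization gap is of order $\sqrt{(S+\ln n)/n}$, with the same $S$ as in (3). Whenever that bound tends to zero, Theorem 1 places the mean trajectory in $o(\sqrt{n\ln T})$ dimensions at fixed accuracy. Whether a low measured dimension by itself implies generalization remains open.

## Appendix: Proofs

**Smoothing.** The semigroup $e^{t\mathcal L}$ is the symmetric Markov semigroup of the closure of the form $\langle|Dg|^2\rangle$ on $C_c^\infty$ [16]. This also defines (2) when $C$ is not smooth. The bounded functions in the domain of the form make up an algebra $\mathcal A$. It contains the constants, and the product and chain rules hold in it. We give it the norm $\|g\|_\infty+\|Dg\|_2$.

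Truncate $h$ from above and away from zero, and normalize it to a density $g$. Take a probability density $\eta\in C_c^\infty(0,\infty)$ and replace $h$ and $f$ by

$$
\int\eta(s)\,e^{s\mathcal L}g\,ds\qquad\text{and}\qquad\int\eta(s)\,e^{s\mathcal L}f\,ds .
$$

Time derivatives now fall on $\eta$. Hence $h_t$ and the components of $f_t$ are smooth maps from $[0,\infty)$ to $\mathcal A$, with $h_t$ bounded away from zero and $|f_t|\le1$. This justifies the differentiations and integrations by parts in Lemmas 1 and 2.

Smoothing does not increase the entropy, and $\langle g\ln g\rangle\to\langle h\ln h\rangle$ as the truncation is removed. Let $\eta$ concentrate at $0$ and then remove the truncation. Since the semigroup contracts $L^1(\pi)$, the first and second moments of $f(w_t)$ converge uniformly in $t$. Bounds on widths therefore pass to the limit.

**Proof of Lemma 1.** For $r\in[a,b]$, put

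$$
j=Dh_r,\qquad U=(r-a)\,\dot h_r/h_r,\qquad\varphi=f_{t-r}.
$$

We drop the subscript on $h$, and all time integrals run over $[a,b]$. Let $\mathcal L^*$ be the operator that evolves $h$, which here equals $\mathcal L$. We use two identities, valid in the weak sense for $\psi,G\in\mathcal A$:

$$
\langle\psi\,\mathcal L^*(Gh)\rangle=-\langle D\psi\cdot(h\,DG+Gj)\rangle,\tag{A1}
$$

$$
\big\langle Gh\,\partial_r|\varphi|^2\big\rangle-\big\langle D|\varphi|^2\cdot(h\,DG+Gj)\big\rangle=2\big\langle Gh\,|D\varphi|^2\big\rangle.\tag{A2}
$$

The second is the weak form of $(\partial_r+\mathcal L)|\varphi|^2=2|D\varphi|^2$, which follows from $\partial_r\varphi=-\mathcal L\varphi$.

Since $\partial_r(Uh)=\mathcal L^*(Uh)+\mathcal L^*h$, we have

$$
\partial_r(U^2h)=2U\mathcal L^*(Uh)+(2U-U^2)\mathcal L^*h.
$$

For a time-dependent weight $\psi$, (A1) then gives

$$
\begin{aligned}
\frac{d}{dr}\langle\psi U^2h\rangle={}&\langle U^2h\,\partial_r\psi\rangle-\big\langle D\psi\cdot(2Uh\,DU+U^2j)\big\rangle\\
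&-2\big\langle\psi\,(h|DU|^2+DU\cdot j)\big\rangle-2\langle U\,D\psi\cdot j\rangle .
\end{aligned}\tag{A3}
$$

Define $X=\int\langle h|DU|^2\rangle\,dr$ and $Y=\int\langle hU^2|D\varphi|^2\rangle\,dr$.

First take $\psi=1$. Because $U=0$ at $r=a$, integrating (A3) and applying the Cauchy–Schwarz inequality gives

$$
0\le\langle U^2h\rangle\big|_{r=b}\le-2X+2\sqrt{X\Delta}\le\Delta/2 .
$$

This proves (6), and also $X\le\Delta$.

Next take $\psi=|\varphi|^2-1\in[-1,0]$. By (A2) with $G=U^2$, the first line on the right of (A3) equals $2\langle hU^2|D\varphi|^2\rangle$. For the second line, use

$$
h|DU|^2+DU\cdot j\ge-\frac{|j|^2}{4h},\qquad|D\psi|\le2|D\varphi|.
$$

Integrating,

$$
0\ge\langle\psi U^2h\rangle\big|_{r=b}\ge2Y-\Delta/2-4\sqrt{Y\Delta}.
$$

Therefore $\sqrt Y\le(1+\sqrt5/2)\sqrt\Delta$.

By (5), $m''(t)=\langle\varphi\,\mathcal L^*\dot h\rangle$ for every $r$. Multiply this by $2(r-a)$, integrate, and use (A1):

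$$
(b-a)^2m''(t)=2\int\langle\varphi\,\mathcal L^*(Uh)\rangle\,dr=-2\int\big\langle D\varphi\cdot(h\,DU+Uj)\big\rangle\,dr .
$$

The norm of the right-hand side is at most

$$
2\sqrt{VX}+2\sqrt{Y\Delta}\le2\sqrt{V\Delta}+(2+\sqrt5)\Delta,
$$

which proves (7). Finally, (A1) and (A2) with $G=1$ give $\frac d{dr}\langle|\varphi|^2h\rangle=2\langle h|D\varphi|^2\rangle$. Hence $2V\le1$. ∎

**Proof of Lemma 2.** For $0<s<1$, define

$$
W(s)=\int_0^\infty\big\langle|Df_{(1-s)t}|^2\,h_{st}\big\rangle\,dt.
$$

With $f$ evaluated at time $(1-s)t$ and $h$ at time $st$, reversibility gives

$$
\frac d{dt}\langle|f|^2h\rangle=-2(1-s)\langle h|Df|^2\rangle-\langle D|f|^2\cdot Dh\rangle .
$$

Integrate over a finite interval $[0,\tau]$, and let $W_\tau$ be the corresponding part of $W(s)$. Using $|f|\le1$, the Cauchy–Schwarz inequality and (4), we get

$$
2(1-s)W_\tau\le1+2\sqrt{W_\tau S/s}.
$$

Solving this quadratic inequality and letting $\tau\to\infty$,

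$$
\sqrt{W(s)}\le\frac{\sqrt{S/s}}{1-s}+\frac1{\sqrt{2(1-s)}}.\tag{A4}
$$

Since $m'(t)=-\langle Df_{t/2}\cdot Dh_{t/2}\rangle$, the length is at most

$$
\sqrt{W(1/2)}\,\sqrt{2S}\le4S+\sqrt{2S}.
$$

For the second bound, apply (7) with $a=t/3$ and $b=2t/3$. Fubini's theorem and (4) give

$$
\int_0^\infty\Delta(t/3,2t/3)\,\frac{dt}t\le S\ln2 .
$$

For $S\ge1$ and $s\in[1/3,2/3]$, (A4) gives $W(s)\le24S$. Substituting $r=st$ in the definition of $V$,

$$
\int_0^\infty V(t/3,2t/3;t)\,\frac{dt}t=\int_{1/3}^{2/3}W(s)\,ds\le8S .
$$

One more application of the Cauchy–Schwarz inequality yields

$$
\int_0^\infty t\,|m''|\,dt\le9\big(2\sqrt{8\ln2}+5\ln2\big)S\le75S.\qquad∎
$$

**Proof of Theorem 1.** We have $d_k\le1$ because $|m|\le1$. A curve of length $L$ stays within $L/(2k)$ of $k+1$ points spaced equally along it. Lemma 2 gives $L\le6S$, so $d_k\le3S/k$ on all of $[0,\infty)$. If $k<2\ell$, this is already less than $6S\ell/k^2$.

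Suppose $k\ge2\ell$. Put

$$
J=\lfloor(k+1)/2\rfloor\ge\ell,\qquad K=\int_{t_0}^{Tt_0}t\,|m''|\,dt.
$$

Cut $[t_0,Tt_0]$ into $J$ intervals of equal logarithmic length. Add at most $J-1$ further cuts so that each interval carries at most $K/J$ of the integral $K$. There are at most $2J\le k+1$ knots, so the polygon through the values of $m$ at the knots lies in an affine subspace of dimension at most $k$.

Each interval $[a,b]$ has $(b-a)/a\le e^{\ell/J}-1\le2\ell/J$. The error of linear interpolation on it is at most

$$
\frac{b-a}4\int_a^b|m''|\,dt\le\frac{b-a}{4a}\cdot\frac KJ\le\frac{\ell K}{2J^2}\le\frac{2\ell K}{k^2}.\tag{A5}
$$

Since $K\le75S$, this proves (9).

For (10), note that $m'=\langle(f-m)\dot h\rangle$. Testing against unit vectors gives $|m'|^2\le\sigma^2\langle\dot h^2/h\rangle$. By (6) on $[t/2,t]$,

$$
\int_{t_0}^{Tt_0}t\,|m'|^2\,dt\le2\sigma^2\int_0^\infty\Delta(t/2,t)\frac{dt}t\le2\sigma^2S\ln2 .
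$$

By the Cauchy–Schwarz inequality, the length on $[t_0,Tt_0]$ is at most $2\sigma\sqrt{S\ell}$, and (10) follows. ∎

**Proof of Theorem 2.** By rescaling $A$ we may take $t_0=1$. Set

$$
r=\min\{\lfloor\ell\rfloor,4k\},\qquad J=\lceil4k/r\rceil,\qquad\mu=60J,
$$

$$
\alpha=\frac1{3\cdot10^5}\min\Big\{1,\frac Sk,\frac{S\ell}{k^2}\Big\}.
$$

The weights are $w=(g,v)\in\mathbb R\times\mathbb R^r$. Choose an interval $I$ of standard Gaussian mass $\alpha$. Choose a smooth function $0\le\chi\le1$ that equals $1$ on $I$ and has Gaussian mean at most $2\alpha$. Let

$$
\beta C=\frac{\chi(g)}4\sum_{i=1}^r(v_i-\mu)^2,\qquad A=\tfrac23\,\mathrm{diag}(0,e^{-1},\dots,e^{-r}).
$$

We have $rJ^2\le64k^2/r\le128\max\{k,k^2/\ell\}$. Hence $\beta\,\mathbb E\,C(w_0)\le1801\,\alpha\,rJ^2\le S$, as (3) requires.

The weight $g$ does not move. Conditionally on $g\in I$, the vector $v_t$ is Gaussian with covariance at most the identity and with mean

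$$
\bar v_i(t)=\frac\mu3\big(1-\exp(-te^{-i})\big).
$$

Every coordinate of the mean is increasing. During $[e^{i-1},e^i]$, the $i$-th coordinate increases by $\frac\mu3(e^{-1/e}-e^{-1})>6J$. We can therefore pick times $\tau_1<\dots<\tau_{rJ}$ in $[1,T]$ such that some coordinate increases by at least $6$ between consecutive times. The increments have non-negative inner products, so

$$
|\bar v(\tau_a)-\bar v(\tau_b)|^2\ge36\,|a-b| .
$$

Let $a(v)$ be the index of the point $\bar v(\tau_a)$ nearest to $v$. Define $f(w)=\mathbf 1_{\{g\in I\}}\,e_{a(v)}$, where $e_1,\dots,e_{rJ}$ are orthonormal. By the Gaussian tail bound,

$$
\mathbb P\big(a(v_{\tau_a})\ne a\mid g\in I\big)\le\sum_{b\ne a}e^{-36|a-b|/8}<0.03 .
$$

It follows that $|m(\tau_a)/\alpha-e_a|<0.05$.

An affine subspace of dimension $k$ lies in a linear subspace of dimension $k+1\le rJ/2$. The mean squared distance of the $e_a$ from the latter is at least $1/2$. The root-mean-square distance of the points $m(\tau_a)$ from it is thus at least $\alpha(2^{-1/2}-0.05)>\alpha/2$. Taking the $\tau_a$ as equally weighted checkpoints completes the proof. ∎

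**Proof of Lemma 3.** We treat $q$ learning rates at once, following the calculation of [13, 14]. Let $D_i=A_i^{1/2}\nabla$. For $\mathrm{Re}\,z_i>0$, the forms $\sum_iz_i\langle D_ig\cdot D_i\bar g\rangle$ are closed and sectorial on a common domain. Their semigroups $e^{t\mathcal L(z)}$ depend holomorphically on $z$ [17, Secs. VII.4 and IX.2]. By (11),

$$
\|h\|_2^2=Z\,\mathbb E\,e^{\beta C(w_0)}\le Ze^S\le e^S.\tag{A6}
$$

Thus $m(z)=\langle f\,e^{\mathcal L(z)}h\rangle$ is holomorphic. For real $z_i=ta_i$ it is the mean prediction.

Suppose $|\arg z_i|\le\theta$ for all $i$, with $0<\theta<\pi/2$. Define $p\in(1,2)$ by $1/p=\cos^2(\theta/2)$. Put $g=e^{t\mathcal L(z)}h$ and $\omega=(|g|^2+\delta)^{p/2-1}$ with $\delta>0$. The function $\omega\bar g$ is a smooth Lipschitz function of $g$, so it lies in the form domain, and

$$
\frac d{dt}\big\langle(|g|^2+\delta)^{p/2}\big\rangle=-p\sum_i\mathrm{Re}\,\big(z_i\langle D_ig\cdot D_i(\omega\bar g)\rangle\big).
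$$

Write $D_ig=e^{\mathrm i\arg g}(\xi+\mathrm i\zeta)$ with real vectors $\xi$ and $\zeta$. Put $\kappa=(2-p)|g|^2/(|g|^2+\delta)$. The chain rule gives

$$
D_ig\cdot D_i(\omega\bar g)=\omega\big[(1-\kappa)|\xi|^2+|\zeta|^2-\mathrm i\kappa\,\xi\cdot\zeta\big].
$$

The absolute value of the imaginary part is at most the real part times

$$
\frac{\kappa}{2\sqrt{1-\kappa}}\le\frac{2-p}{2\sqrt{p-1}}=\cot\theta.
$$

The derivative above is therefore non-positive. Letting $\delta\to0$ gives $\|e^{\mathcal L(z)}h\|_p\le\|h\|_p$. By Hölder's inequality, $\|h\|_1=1$ and (A6),

$$
|m(z)|\le\|h\|_p\le\|h\|_2^{2-2/p}\le\exp\big(S\sin^2(\theta/2)\big).\qquad∎
$$

**Proof of Theorem 3 and Corollary 2.** Let $\theta=\min\{1,\sqrt{u/S}\}$ and $G(\tau)=m(t_0e^{\tau_1},\dots,t_0e^{\tau_q})$. By the preceding proof, $G$ is holomorphic and $|G|\le e^u$ when all $|\mathrm{Im}\,\tau_i|\le\theta$.

Cover $[0,\ell]^q$ by at most $(2\ell/\theta)^q$ cubes of side $\theta$. If $\tau$ lies in the cube with center $\tau^0$, the function $\zeta\mapsto G(\tau^0+\zeta(\tau-\tau^0))$ is bounded by $e^u$ on $|\zeta|\le2$. By Cauchy's estimates, the Taylor polynomial of $G$ at $\tau^0$ of total degree $J=\lceil2u/\ln2\rceil$ has error at most $e^u2^{-J}\le e^{-u}$ on the cube.

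This polynomial has at most $(J+1)^q\le(5u)^q$ coefficients, which are real vectors. The coefficients from all cubes span a subspace of dimension at most $(10\ell u/\theta)^q$. This is the $q$-th power of (12).

The bound on $d_k$ follows by taking $q=1$ and $u=\min\{k/(10\ell),\,k^2/(100S\ell^2)\}$. If this value is below $1$, use $d_k\le1$ instead. ∎

**Proof of Corollary 1.** By approximation, we may take $f$ to be smooth. Let $\langle\cdot\rangle$ now denote the Lebesgue integral. Put $h=\rho$ and $j=-A^{-1/2}J$, and let $\mathcal L^*$ be the Fokker–Planck operator. Then (5), (A1) and (A2) hold as written. Lemma 1 therefore holds with $\Delta=\int\langle|j|^2/h\rangle\,dr$.

Apply (7) on $[t/2,t]$ and use $V\le1/2$. This gives $t^2|m''(t)|\le2+24\,\Delta(t/2,t)$, so $K\le2\ell+17\Sigma$. For $k\ge2\ell$ the claim follows from (A5). For $k<2\ell$ it follows from $d_k\le1$. ∎

**Proof of Theorem 4(a).** We first transfer moments from initialization to all times. Since $\pi\le\rho_0/Z$ and $\|h_t\|_2\le\|h\|_2$, (A6) gives

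$$
\mathbb E\,G(w_t)\le e^{S/2}\big(\mathbb E\,G(w_0)^2\big)^{1/2}\qquad\text{for all }G\ge0.
$$

Let $s=\lceil S/2\rceil\le S$ and take $G=|F_w(x)-F_w(x')|^{2s}$. By Jensen's inequality,

$$
\mathbb E\,|F_{w_t}(x)-F_{w_t}(x')|^2\le e\,\big\|F_w(x)-F_w(x')\big\|^2_{L^{4s}(\rho_0)} .
$$

At initialization, conditionally on the earlier layers, $z^{l+1}(x)-z^{l+1}(x')$ is an isotropic Gaussian vector. Its variance per coordinate is at most $\gamma^2|z^l(x)-z^l(x')|^2/n_l$. In the first layer, this variance is $\gamma^2|x-x'|^2$. A standard Gaussian vector $\xi\in\mathbb R^\nu$ satisfies

$$
\mathbb E|\xi|^{4s}=\nu(\nu+2)\cdots(\nu+4s-2)\le(\nu+4s)^{2s}.
$$

Multiplying over the layers, we obtain for all $t$, $x$ and $x'$

$$
\mathbb E\,|F_{w_t}(x)-F_{w_t}(x')|^2\le\Lambda^2|x-x'|^2.\tag{A7}
$$

We now cover the inputs. Put

$$
\delta=\frac{\varepsilon}{2\Lambda_0},\qquad R=\frac2{\varepsilon\sqrt c},\qquad r=\Big\lceil\frac1c\ln\frac2{c\delta^2}\Big\rceil .
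$$

The input correlation matrix has trace at most $2/c$, so at most a fraction $\varepsilon^2/2$ of the inputs have $|x_j|>R$. Its eigenvalues beyond the $r$-th sum to at most $\delta^2$.

In the span of the top $r$ eigenvectors, choose a $\delta$-net of the ball of radius $R$ with at most $(1+2R/\delta)^r$ points. For each $j$ with $|x_j|\le R$, let $\hat x_j$ be the net point nearest to $x_j$. Then $n^{-1}\sum_j|x_j-\hat x_j|^2\le2\delta^2$, where the sum runs over these $j$.

Let $V$ consist of the prediction vectors that vanish where $|x_j|>R$ and otherwise depend on $j$ only through $\hat x_j$. By (A7),

$$
\mathbb E\,\mathrm{dist}(f(w_t),V)^2\le2\Lambda_0^2\delta^2+\varepsilon^2/2=\varepsilon^2 .
$$

With $B=3\Lambda_0/(c\varepsilon)$, we have $r\le3c^{-1}\ln B$ and $1+2R/\delta\le B^2$. Hence $\ln\dim V\le\ln o+6c^{-1}\ln^2B$. ∎

**Proof of Theorem 4(b).** Define $\delta$ by $\varepsilon^2=e^{-\beta}\delta^6/13$, and put $r=\lfloor2c^{-1}\ln(1/\delta)\rfloor$. Every finite set of inputs on the sphere of radius $\delta$ in $\mathbb R^r$ is $c$-sloppy, because its correlation matrix has rank at most $r$ and trace $\delta^2\le e^{-cr}$. Fix an even integer $J\in[1/(2\delta),1/\delta]$.

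First let the inputs be uniform on this sphere. At initialization, the unclipped output $z$ has the covariance kernel

$$
Q(x,x')=\mathbb E\,(\xi\cdot x)_+(\xi\cdot x')_+,\qquad\xi\sim N(0,I),
$$

whatever the width. This kernel is rotation invariant, so spherical harmonics diagonalize it.

Let $Q_J$ be the part of $Q$ in degrees at least $J$, and let $\tau$ be its trace. It is positive semi-definite with constant diagonal, so $|Q_J|\le\tau$ everywhere. On a great circle, the $J$-th Fourier coefficient of $Q$ is $2\delta^2/(\pi^2(J^2-1)^2)$, as one sees from the Fourier series of $(\cos\theta)_+$. Harmonics of lower degree do not contribute to this coefficient. Therefore

$$
\tau\ge\frac{\delta^2}{5J^4}\ge\frac{\delta^6}5.
$$

The space of harmonics of any degree at least $J$ has dimension at least $N_J=\binom{J+r-2}{r-2}\ge(J/r)^{r-2}$. Each eigenvalue of $Q_J$ is thus at most $\tau/N_J$. Projecting onto degrees at least $J$, we find that every linear subspace $V$ of dimension at most $N_J/2$ has

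$$
\mathbb E\,\mathrm{dist}(z,V)^2\ge\tau/2\ge\delta^6/10.
$$

Now draw $n$ inputs independently from the sphere. The matrix $(Q(x_i,x_j)/n)_{ij}$ has the same trace as $Q$, and its ordered eigenvalues converge to those of $Q$ as $n\to\infty$ [18]. Some finite set of inputs therefore satisfies the same bound with $\delta^6/11$.

Clipping changes the output by at most $\mathbb E z^8=O(\delta^8)$ in mean square, uniformly in the width. For small $\delta$, this leaves $\mathbb E\,\mathrm{dist}(f(w_0),V)^2\ge\delta^6/12$.

Finally, $h\ge Z$ implies $h_t\ge Z$, so $\rho_t\ge Z\pi\ge e^{-\beta}\rho_0$. Hence $\mathbb E\,\mathrm{dist}(f(w_t),V)^2>\varepsilon^2$ at every time. An affine subspace that achieves accuracy $\varepsilon$ must have dimension greater than $N_J/2-1$. As $\varepsilon\to0$,

$$
\ln N_J\ge\Big(\frac2c-o(1)\Big)\ln^2\frac1\delta=\Big(\frac2{9c}-o(1)\Big)\ln^2\frac1\varepsilon .
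$$

Since $2/9>1/5$, this proves the claim. ∎
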